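\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\QP}{\mathcal Q_\Pi}
\newcommand{\Rad}{\hat{\mathfrak R}}

\title{A Hold-Out Proof of the Rational Risk Gap Bound\\ for Reinforcement Learning Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the rational risk gap bound of Qian, Storkey and He, which controls how much an agent's loss against rational play changes from training to deployment. We write the gap as an average of residuals at the training states, and show that (1) each residual has a small mean, and (2) the averages are uniformly controlled by the empirical Rademacher complexity. The second step selects the worst policy on a random half of the episodes and tests it on the other half. Hoeffding's lemma is the only concentration tool. No ghost sample, McDiarmid inequality, population Rademacher complexity or Pinsker inequality is used. We obtain the full theorem, for all policies simultaneously, with smaller constants and without its Kullback--Leibler assumption on policy updates.
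\end{abstract}

\section{Introduction}

A reinforcement learning agent is observed in one environment and often deployed in another. \citet{qsh} ask how much its behaviour in training reveals about its rationality in deployment. They measure the value that a policy loses against a perfectly rational one, both in expectation in deployment and on average over the training episodes. The difference is the \emph{rational risk gap}. Their main result (their Theorem~3) bounds this gap by Wasserstein distances between the environments, a policy drift term, an empirical Rademacher complexity and a confidence term.

The original proof splits the gap into extrinsic and intrinsic parts, and splits each part again. Most of the work concerns the intrinsic part. Pinsker's inequality is applied along the path of training policies. A ghost sample then introduces the population Rademacher complexity, and McDiarmid's inequality is used twice, for the uniform deviation and for the complexity itself.

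Our proof has two components:
(1) a \emph{bias bound}, which says that the loss at any one training state estimates the deployment loss up to a known error; and
(2) a \emph{hold-out bound}, which turns any such bias bound into a uniform high-probability bound.
The first is a standard perturbation estimate. It needs no analysis of the policy path, because a total variation distance is at most $1<\sqrt{2\log 2}$. The second is the main simplification. It rests on the identity
\[
1+\sigma=2\sigma+(1-\sigma),\qquad \sigma\in\{-1,1\}.
\]
The weights on the left select half of the sample, on which we choose the worst function. The first term on the right gives the empirical Rademacher complexity directly. The second term involves only the unused half, where the chosen function can be treated as fixed.

The resulting bound implies the original one term by term. It uses none of the lemmas of \citet{qsh} and no theorem on empirical processes.

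\subsection{Related Works}

\paragraph{Rationality of Machine Learning}
The measures, the assumptions and the target inequality \eqref{eq:original} are due to \citet{qsh}, whose proof is the only earlier one that we know. \citet{qh} study a related risk for language models and bound its Monte Carlo estimation error, which is a different question.

\paragraph{Perturbation of Markov Decision Processes}
Comparing values in two environments through their Bellman equations is the simulation lemma of \citet{ks}; see \citet{aml} for Wasserstein versions. Our bias bound uses this argument, as do Lemma~3 and Theorem~1 of \citet{qsh}. We claim no new idea for it.

\paragraph{Rademacher Bounds and Sample Splitting}
Bounds by empirical Rademacher averages go back to \citet{kol}, \citet{bbl} and \citet{bm}; \citet{lvc} treat independent samples with different laws. The usual proof combines symmetrisation with the martingale-based inequality of \citet{mcd}; see \citet[Theorem~9.5]{bss} for a recent account. Its two concentration steps can be merged, but both tools remain. Our Theorem~\ref{thm:holdout} is a bound of this classical type, and the contribution is its proof. Comparing two halves of a sample is the idea behind the maximal discrepancy of \citet{bbl}. Controlling an average of dependent sums by convexity is due to \citet[Section~5]{hoe}; for related treatments of cross-validation, see \citet{bkl} and \citet{cor}. We know of no earlier derivation of the Rademacher bound from these two ideas alone, although so short an argument may have been noticed before.

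\section{Preliminaries}

\paragraph{Episodic Markov Decision Process}
The state space $(\mathcal S,d)$ is a separable metric space, the action space $\mathcal A$ is finite, the horizon is $H$, and the rewards satisfy $r_h(s,a)\in[0,1]$. We fix a class $\Pi$ of policies $\pi=\{\pi_h(\cdot\mid s)\}_{h=1}^H$. All functions and kernels are Borel measurable, logarithms are natural, and $\mu[f]\triangleq\int f\,\mathrm d\mu$.

\paragraph{Training-to-Deployment Shifts}
Training has initial distribution $p_0$ and kernels $p_h$, under which $\pi$ induces the state distribution $\D_h^\pi$ at step $h$. Deployment has the same rewards, and its corresponding objects are $p_0^\dagger$, $p_h^\dagger$ and $\D_h^{\pi,\dagger}$. The distance $W_1(\mu,\nu)$ is the infimum of $\E\, d(X,Y)$ over couplings of $\mu$ and $\nu$. Integrating over a coupling gives
\begin{equation}\label{eq:lip}
|\mu[f]-\nu[f]|\le L\,W_1(\mu,\nu)\qquad\text{for bounded $L$-Lipschitz $f$.}
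\end{equation}
We abbreviate the two shifts by
\[
w_0\triangleq W_1(p_0^\dagger,p_0),\qquad
w\triangleq W_1(p^\dagger,p)\triangleq\sup_{h,s,a}W_1\bigl(p_h^\dagger(\cdot\mid s,a),p_h(\cdot\mid s,a)\bigr).
\]
We take them to be finite, since otherwise the target bound is trivial. The total variation distance between policies, and the diameter of $\Pi$, are
\[
d_\Pi(\pi,\pi')\triangleq\sup_{h,s}\frac12\sum_{a}|\pi_h(a\mid s)-\pi'_h(a\mid s)|,
\qquad
\Delta\triangleq\sup_{\pi,\pi'\in\Pi}d_\Pi(\pi,\pi')\le1 .
\]

\begin{assumption}[episode independence]\label{ass:ind}
Training consists of $T$ episodes with policies $\pi^1,\dots,\pi^T\in\Pi$. For each $h$, the states $s_h^1,\dots,s_h^T$ are independent, and $s_h^t$ has law $\D_h^{\pi^t}$.
\end{assumption}

\paragraph{Hypothesis Complexity}
Let $\pi^*\in\Pi$ be the optimal policy in deployment. Write $Q_h^*,V_h^*$ for its value functions in training, and $Q_h^{*,\dagger},V_h^{*,\dagger}$ for those in deployment. The values of acting by $\pi$ at step $h$ are
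\[
f_h^\pi(s)\triangleq\sum_a\pi_h(a\mid s)Q_h^*(s,a),\qquad
f_h^{\pi,\dagger}(s)\triangleq\sum_a\pi_h(a\mid s)Q_h^{*,\dagger}(s,a).
\]
These are the functions of the state that \citet{qsh} denote by $Q_h^*(s,a_h^\pi)$ and $Q_h^{*,\dagger}(s,a_h^\pi)$, with the average over the action made explicit. They take values in $[0,H]$. The value function class is $\QP\triangleq\{f_h^\pi:\pi\in\Pi,\ 1\le h\le H\}$.

\begin{definition}[empirical Rademacher complexity]
Let $\E_\sigma$ denote the average over $\sigma\in\{-1,1\}^T$. For a non-empty class $\G$ and states $s^1,\dots,s^T$, put
\[
\Rad(\G)\triangleq\frac1T\,\E_\sigma\sup_{g\in\G}\sum_{t=1}^T\sigma_t\,g(s^t).
\]
We write $\Rad_h$ when the states are $s_h^1,\dots,s_h^T$.
\end{definition}

Since the signs are symmetric, $\Rad(-\G)=\Rad(\G)\ge0$, and adding one fixed function to every member of $\G$ leaves $\Rad(\G)$ unchanged.

\paragraph{Hoeffding's Lemma}
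If $X$ takes values in an interval of length $\ell$, then
\begin{equation}\label{eq:hoeffding}
\E e^{\lambda X}\le\exp\bigl(\lambda\,\E X+\lambda^2\ell^2/8\bigr)\qquad\text{for all real }\lambda
\end{equation}
\citep{hoe}. Indeed, the second derivative of $\log\E e^{\lambda X}$ is the variance of a law on that interval, and so is at most $\ell^2/4$.

\section{Rationality Measures}

This section recalls the measures of \citet{qsh} and rewrites their difference. Let $\pi^\circ\in\Pi$ be the perfectly rational policy, which maximises the deployment value $f_h^{\pi,\dagger}$. We use only that $\pi^\circ$ and $\pi^*$ are fixed members of $\Pi$.

\begin{definition}[rational value losses and risks]
The expected and empirical rational value losses of $\pi$ at step $h$ are
\[
\mathcal R_h(\pi)\triangleq\D_h^{\pi,\dagger}\bigl[f_h^{\pi^\circ,\dagger}-f_h^{\pi,\dagger}\bigr],\qquad
\hat{\mathcal R}_h(\pi)\triangleq\frac1T\sum_{t=1}^T\bigl(f_h^{\pi^\circ}-f_h^\pi\bigr)(s_h^t).
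\]
The risks are $\mathcal R\triangleq\sum_h\mathcal R_h$ and $\hat{\mathcal R}\triangleq\sum_h\hat{\mathcal R}_h$. The rational risk gap is $|\mathcal R(\pi)-\hat{\mathcal R}(\pi)|$.
\end{definition}

Define the \emph{residual} $g_h^\pi(s)\triangleq\mathcal R_h(\pi)-f_h^{\pi^\circ}(s)+f_h^\pi(s)$. Then
\begin{equation}\label{eq:residual}
\mathcal R_h(\pi)-\hat{\mathcal R}_h(\pi)=\frac1T\sum_{t=1}^Tg_h^\pi(s_h^t).
\end{equation}

\section{Rationality Theory}

This section bounds the mean of each residual, and then the averages \eqref{eq:residual}. We keep Assumptions~1--4 of \citet{qsh}, with their numbering.

\begin{assumption}[Lipschitz-continuous value]\label{ass:value}
Every $f\in\QP$ is $L_s$-Lipschitz on $(\mathcal S,d)$.
\end{assumption}

\begin{assumption}[Lipschitz-continuous transition]\label{ass:transition}
For all $\pi\in\Pi$ and $h<H$,
\[
W_1(\D_{h+1}^{\pi,\dagger},\D_{h+1}^\pi)\le W_1(\D_h^{\pi,\dagger},\D_h^\pi)+L_p\,w .
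\]
\end{assumption}

\begin{assumption}[Lipschitz-continuous policy]\label{ass:policy}
For all $\pi,\pi'\in\Pi$, $f\in\QP$ and $h\le H$,
\[
\bigl|\D_h^\pi[f]-\D_h^{\pi'}[f]\bigr|\le L_\Pi\,d_\Pi(\pi,\pi').
\]
\end{assumption}

\begin{remark}
The original theorem also assumes that consecutive training policies have Kullback--Leibler divergence at most $\alpha$. Its proof takes $\alpha=4\log|\mathcal A|/T^2$ and a uniform first policy. We need none of these conditions.
\end{remark}

\subsection{Bias Bound}

We begin with a single training state.

\begin{theorem}[bias bound]\label{thm:bias}
Under Assumptions~\ref{ass:ind}--\ref{ass:policy}, for all $\pi\in\Pi$, $h\le H$ and $t\le T$,
\[
\bigl|\E\,g_h^\pi(s_h^t)\bigr|\le b_h\triangleq2\Bigl((H-h)L_sw+L_s\bigl(w_0+(h-1)L_pw\bigr)+L_\Pi\Delta\Bigr).
\]
\end{theorem}

The three terms pay for changing (1) the value function, (2) the environment that generates the state, and (3) the policy that generates it. Appendix~\ref{app:bias} contains the full proof.

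\paragraph{Proof Sketch}
Make the three changes in this order. The Bellman equations control the first. The other two then involve only training values, which lie in $\QP$, so the assumptions apply directly.

\subsection{Hold-Out Bound}

We next pass from means to uniform bounds on averages.

\begin{theorem}[hold-out bound]\label{thm:holdout}
Let $s^1,\dots,s^T$ be independent, let $b\in\mathbb R$ and $c>0$, and let $\G$ be a non-empty, countable, uniformly bounded class. Suppose that each $g\in\G$ takes values in an interval of length $c$ and satisfies $\E\,g(s^t)\le b$ for all $t$. Then, for $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
\sup_{g\in\G}\frac1T\sum_{t=1}^Tg(s^t)\le b+2\Rad(\G)+c\sqrt{\frac{2\log(1/\eta)}{T}} .
\]
\end{theorem}

The states need not have a common law. Appendix~\ref{app:holdout} contains the full proof.

\paragraph{Proof Sketch}
For each $\sigma$, let $g_\sigma$ maximise $\sum_t(1+\sigma_t)g(s^t)$. Averaging over $\sigma$ gives, for every sample,
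\[
\sup_g\sum_tg(s^t)\le2T\,\Rad(\G)+\E_\sigma\sum_t(1-\sigma_t)g_\sigma(s^t).
\]
The last sum uses only states that played no part in choosing $g_\sigma$, so Hoeffding's lemma controls it.

\begin{remark}\label{rem:countable}
Countability serves only to ensure measurability, and can be dropped when the members of $\G$ share a Lipschitz constant. Take a countable dense set $\mathcal S_0\subseteq\mathcal S$. As $\mathbb R^{\mathcal S_0}$ is separable and metrisable, $\G$ has a countable subclass that is dense for pointwise convergence on $\mathcal S_0$, and hence on $\mathcal S$. Passing to this subclass changes neither side of the bound.
\end{remark}

\subsection{Main Result}

The two bounds combine as follows. Inequality \eqref{eq:original} is Theorem~3 of \citet{qsh}.

\begin{theorem}[rational risk gap bound]\label{thm:main}
Suppose Assumptions~\ref{ass:ind}--\ref{ass:policy} hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\hat\pi\in\Pi$,
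\begin{equation}\label{eq:new}
\begin{aligned}
|\mathcal R(\hat\pi)-\hat{\mathcal R}(\hat\pi)|\le{}&2L_sH\,w_0+H(H-1)L_s(L_p+1)\,w+2L_\Pi H\Delta\\
&+2\sum_{h=1}^H\Rad_h(\QP)+H^2\,\frac{2+\sqrt{8\log(2H/\delta)}}{\sqrt T}.
\end{aligned}
\end{equation}
In particular, on the same event, with $\beta_1=2L_sH$ and $\beta_2=2H^2L_s(L_p+1)$,
\begin{equation}\label{eq:original}
\begin{aligned}
|\mathcal R(\hat\pi)-\hat{\mathcal R}(\hat\pi)|\le{}&\beta_1W_1(p_0^\dagger,p_0)+\beta_2W_1(p^\dagger,p)+2L_\Pi H\sqrt{2\log|\mathcal A|}\\
&+4\sum_{h=1}^H\Rad_h(\QP)+6H^2\sqrt{\frac{\log(4H/\delta)}{2T}}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Let $\G_h=\{g_h^\pi:\pi\in\Pi\}$. Its members are bounded by $2H$ in absolute value and are $2L_s$-Lipschitz, and each takes values in an interval of length $2H$. In $g_h^\pi$, the constant $\mathcal R_h(\pi)$ lies in $[-H,H]$, the function $f_h^{\pi^\circ}$ is fixed, and $f_h^\pi\in\QP$. Hence
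\[
\Rad_h(\pm\G_h)\le\frac HT\,\E_\sigma\Bigl|\sum_t\sigma_t\Bigr|+\Rad_h(\QP)\le\frac H{\sqrt T}+\Rad_h(\QP).
\]
Put $x=\log(2H/\delta)$. By Theorem~\ref{thm:bias} and Remark~\ref{rem:countable}, Theorem~\ref{thm:holdout} applies to each of the $2H$ classes $\pm\G_h$, with $b=b_h$, $c=2H$ and $\eta=\delta/(2H)$. By \eqref{eq:residual} and a union bound, with probability at least $1-\delta$,
\[
\sup_{\pi\in\Pi}|\mathcal R_h(\pi)-\hat{\mathcal R}_h(\pi)|\le b_h+2\Rad_h(\QP)+H\,\frac{2+\sqrt{8x}}{\sqrt T}\qquad\text{for all }h.
\]
Summing over $h$ gives \eqref{eq:new}.

To deduce \eqref{eq:original}, compare terms. We have $H(H-1)\le2H^2$ and $\Rad_h(\QP)\ge0$. Also $\Delta\le\sqrt{2\log|\mathcal A|}$, because $\Delta=0$ when $|\mathcal A|=1$, and $\Delta\le1<\sqrt{2\log2}$ otherwise. Finally,
\[
(2+\sqrt{8x})^2\le8+16x\le18(\log2+x)=18\log(4H/\delta).\qedhere
\]
\end{proof}

\begin{remark}
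The event does not depend on $\hat\pi$, so $\hat\pi$ may be learned from the training states. The complexity term is needed only for this uniformity. If $\hat\pi$ is fixed in advance, the same proof applies to the singleton classes $\{g_h^{\hat\pi}\}$ and $\{-g_h^{\hat\pi}\}$, whose complexity is zero.
\end{remark}

\section{Conclusions and Future Works}

The rational risk gap bound follows from a bias estimate at one training state and a hold-out argument. The proof keeps the full statement, removes one assumption, and halves the coefficient of the Rademacher term. It also points to two questions.

\paragraph{Policy Drift}
The original drift term is at least what one gets from the diameter of $\Pi$, so it does not reflect slow policy updates. Which training rules give a drift term that vanishes as $T$ grows?

\paragraph{Dependent Episodes}
Independence is used once, to keep the held-out states independent, with their original laws, after conditioning on the others. An extension to fully adaptive training would have to replace that step.

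\section*{Impact Statement}

This work simplifies the proof of an existing guarantee and introduces no new system or data.

\appendix

\section{Notation}

\begin{center}
\begin{tabular}{cl}
\toprule
Symbol & Description\\
\midrule
$\D_h^\pi,\ \D_h^{\pi,\dagger}$ & State distributions in training and deployment\\
$f_h^\pi,\ f_h^{\pi,\dagger}$ & $Q_h^*$ and $Q_h^{*,\dagger}$ averaged over the action of $\pi$\\
$g_h^\pi,\ b_h$ & Residual and the bound on its mean\\
$w_0,\ w$ & Wasserstein shifts of the initial distribution and the kernels\\
$\Delta$ & Total variation diameter of $\Pi$\\
$\E,\ \E_\sigma$ & Expectation over states and average over signs\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

\begin{proof}
Let $e_h=\|Q_h^{*,\dagger}-Q_h^*\|_\infty$. Then $e_H=0$, and $\|f_h^{\rho,\dagger}-f_h^\rho\|_\infty\le e_h$ for every $\rho\in\Pi$. For $h<H$, the Bellman equations give, at each $(s,a)$,
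\[
Q_h^{*,\dagger}-Q_h^*=p_h^\dagger\bigl[V_{h+1}^{*,\dagger}-V_{h+1}^*\bigr]+(p_h^\dagger-p_h)\bigl[V_{h+1}^*\bigr].
\]
Here $V_{h+1}^{*,\dagger}=f_{h+1}^{\pi^*,\dagger}$, and $V_{h+1}^*=f_{h+1}^{\pi^*}$ is $L_s$-Lipschitz. So \eqref{eq:lip} gives $e_h\le e_{h+1}+L_sw$, and therefore $e_h\le(H-h)L_sw$.

For any $\rho\in\Pi$, write
\[
\D_h^{\pi,\dagger}[f_h^{\rho,\dagger}]-\E f_h^\rho(s_h^t)
=\D_h^{\pi,\dagger}[f_h^{\rho,\dagger}-f_h^\rho]
+(\D_h^{\pi,\dagger}-\D_h^\pi)[f_h^\rho]
+(\D_h^\pi-\D_h^{\pi^t})[f_h^\rho].
\]
In absolute value, the first term on the right is at most $e_h$. The second is at most $L_s(w_0+(h-1)L_pw)$, by \eqref{eq:lip} and Assumptions~\ref{ass:value} and~\ref{ass:transition}. The third is at most $L_\Pi\Delta$, by Assumption~\ref{ass:policy}. Thus the left side has absolute value at most $b_h/2$. Its value at $\rho=\pi^\circ$ minus its value at $\rho=\pi$ is $\E\,g_h^\pi(s_h^t)$.
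\end{proof}

\section{Proof of Theorem~\ref{thm:holdout}}\label{app:holdout}

\begin{proof}
Subtracting $b$ from every function, we may assume $b=0$. Fix a finite non-empty $\mathcal F\subseteq\G$. For each $\sigma\in\{-1,1\}^T$, let $g_\sigma$ maximise $\sum_t(1+\sigma_t)g(s^t)$ over $\mathcal F$, with ties broken in a fixed order. Put $N_\sigma=\sum_t(1-\sigma_t)g_\sigma(s^t)$. For every sample and every $g\in\mathcal F$,
\begin{equation}\label{eq:split}
\begin{aligned}
\sum_tg(s^t)=\E_\sigma\sum_t(1+\sigma_t)g(s^t)
&\le\E_\sigma\sum_t(1+\sigma_t)g_\sigma(s^t)\\
&=2\,\E_\sigma\sum_t\sigma_tg_\sigma(s^t)+\E_\sigma N_\sigma
\le2T\,\Rad(\G)+\E_\sigma N_\sigma .
\end{aligned}
\end{equation}

Fix $\sigma$ and condition on the states with $\sigma_t=1$. They determine $g_\sigma$. Then $N_\sigma$ is a sum of at most $T$ independent variables $2g_\sigma(s^t)$, one for each $t$ with $\sigma_t=-1$. Each has non-positive mean and lies in an interval of length $2c$. So \eqref{eq:hoeffding} gives $\E e^{\lambda N_\sigma}\le e^{T\lambda^2c^2/2}$ for $\lambda>0$. Take $\varepsilon=c\sqrt{2\log(1/\eta)/T}$ and $\lambda=\varepsilon/c^2$. By Markov's inequality and convexity of the exponential,
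\[
\Pr\bigl(\E_\sigma N_\sigma>T\varepsilon\bigr)\le e^{-\lambda T\varepsilon}\,\E_\sigma\E e^{\lambda N_\sigma}\le e^{-T\varepsilon^2/(2c^2)}=\eta .
\]
By \eqref{eq:split}, the event that $\frac1T\sum_tg(s^t)>2\Rad(\G)+\varepsilon$ for some $g\in\mathcal F$ has probability at most $\eta$. These events increase with $\mathcal F$, so letting $\mathcal F$ increase to $\G$ proves the theorem.
\end{proof}

\end{document}
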